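# Convolution Constraints that Force Independence

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The convolution constraint with slope $c>0$ requires $X+cY$ to be distributed as if $X$ and $Y$ were independent. A set $S$ of slopes is shown to force independence for all nonnegative variables if and only if $\sum_{c\in S}\min(c,1/c)^{1/2}=\infty$. The same condition is necessary and sufficient for the laws of $X+cY$, $c\in S$, to determine every distribution on the quadrant. For prescribed nonnegative margins with regular tails a complete criterion is given. Thus the slopes $1,2,4,8,\ldots$ force independence for exponential margins but not for lognormal margins, for which $1,4,9,16,\ldots$ do. For $n$ slopes and nonnegative variables, the largest possible covariance of $e^{-sX}$ and $e^{-tY}$ is found up to a factor of order $n^2$. For arbitrary margins on the line, the set of all positive slopes forces independence exactly when at least one margin has a divergent logarithmic integral.

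KEYWORDS

Probabilistic inversion, convolution constraints, sub-independence, Cramér–Wold theorem, Müntz condition, Krein condition.

## 1 Introduction

Iterative proportional fitting (IPF) and PARFUM re-weight a sample so that given functions of it acquire given quantiles. Du, Kurowicka and Cooke [5, section 6] use this to push two variables towards independence: they give several linear combinations the quantiles that independence would produce. We ask which linear combinations are enough.

### 1.1 Convolution constraints

Let $X,Y$ have margins $\mu,\nu$, and let $X',Y'$ be independent with the same margins. The symbol $\sim$ denotes equality in distribution.

**Definition 1** *The pair $(X,Y)$ satisfies the* **convolution constraint with slope $c>0$** *if $X+cY\sim X'+cY'$. A nonempty set $S\subset(0,\infty)$* **forces independence** *for $(\mu,\nu)$ if every pair with these margins which satisfies the constraints for all $c\in S$ is independent.*

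It is conjectured in [5] that further constraints bring the variables closer to independence. The support offered is that constraints on $aX+bY$ for all real $a,b$ imply independence. The computations in [5], however, use only the positive slopes $1,2,4$, with exponential margins. Would continuing with $8,16,\ldots$ lead to independence? Would it do so for the lognormal margins common in uncertainty analysis?

### 1.2 Results

The answer is governed by the series

$$W(S)=\sum_{c\in S}\min(c,1/c)^{1/2},$$

which is infinite if $S$ is uncountable. Call a distribution on $[0,\infty)$ *determinate* if it has finite moments of all orders and no other measure on $[0,\infty)$ has the same moments.

Suppose that the margins are nonnegative and regular in the sense of Definition 3, which covers the uniform, gamma, Weibull, lognormal and Pareto laws. We prove that $S$ forces independence if and only if at least one of the following holds:

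1. $W(S)=\infty$;
2. $\inf S=0$ and $\nu$ is determinate;
3. $\sup S=\infty$ and $\mu$ is determinate.

It follows that $W(S)=\infty$ is the exact condition for a Cramér–Wold theorem on the quadrant without moment assumptions.

For nonnegative variables we also give the conjecture of [5] a quantitative form. Each added constraint multiplies a bound on $|\mathrm{Cov}(e^{-sX},e^{-tY})|$ by an explicit factor smaller than one. The bound holds for all margins, and with $n$ slopes it is attained up to a factor of order $n^2$. Finally, for arbitrary margins on the line, we decide when all positive combinations together force independence.

### 1.3 Organization of the paper

Section 2 reviews earlier work and states the classical facts that we use. Section 3 treats two nonnegative variables, and section 4 treats more variables and variables of either sign. Examples are given in section 5 and conclusions in section 6. The main construction is in the Appendix.

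## 2 Existing results

**Determination by projections** A distribution in the plane is determined by all its one-dimensional projections [3]. Infinitely many projections suffice if the support is bounded [13] or the moments satisfy Carleman's condition [7]. Bélisle, Massé and Ransford [1] study this question systematically and give counterexamples; see [4] for higher dimensions and [2] for the exterior Radon transform of measures on cones.

The closest work to ours is that of Gaillac and Gautier [6] on random coefficient models. They leave $X$ unrestricted and give sufficient conditions on $S$, matched to moment conditions on $Y$. The sufficiency of conditions 2 and 3 above is essentially their argument. The contributions here are the sufficiency of condition 1 and the converse. We know of no earlier necessary and sufficient condition on $S$ for the quadrant.

**Sub-independence** Pairs satisfying the constraint with slope $1$ are called sub-independent [8, 15]. It is well known that $(X,X)$, with $X$ standard Cauchy, satisfies the constraints for all positive slopes. Janson [10, section 6] proves that positive combinations determine a random vector which is determined by its moments, and shows that some such hypothesis is needed. Theorem 5 gives the exact hypothesis when that vector has independent components.

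**Classical tools** We use three facts.

(F1) If $\Phi$ is holomorphic on $\mathrm{Re}\,z>0$, $|\Phi|\le M$, and $\Phi$ vanishes at distinct points $z_1,\ldots,z_n>0$, then $|\Phi(z)|\le M\prod_k|z-z_k|/|z+z_k|$. This underlies the usual proof of the Müntz–Szász theorem [14, chapter 15].

(F2) A distribution on $[0,\infty)$ whose moments satisfy $\sum_n m_n^{-1/(2n)}=\infty$ is determinate (Carleman; see [12]).

(F3) If a finite complex measure $\lambda$ on $\mathbb R$ has $\int e^{isx}d\lambda=0$ for all $s\ge0$, then $\lambda=h\,dx$, and either $h=0$ or $\int(1+x^2)^{-1}\log|h|\,dx>-\infty$. Conversely, every integrable $w\ge0$ with $\int(1+x^2)^{-1}\log w\,dx>-\infty$ equals $|h|$ for such a measure $h\,dx$ [11].

## 3 Nonnegative variables

Let $Q=[0,\infty)^2$. For a finite signed measure $\sigma$ on $Q$, with total variation $\|\sigma\|$, put

$$L\sigma(s,t)=\int e^{-sx-ty}\,d\sigma,\qquad \mathrm{Re}\,s\ge0,\ \mathrm{Re}\,t\ge0.$$

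We also write $L$ for the Laplace transform in one variable, and identify integrable functions with measures.

**Definition 2** *The measure $\sigma$ is* **$S$-null** *if its push forward under $x+cy$ is zero for every $c\in S$. Equivalently, $L\sigma(s,cs)=0$ for all $s>0$ and $c\in S$.*

A distribution $P$ with margins $\mu,\nu$ satisfies the constraints for $S$ exactly when $P-\mu\otimes\nu$ is $S$-null. For $r>0$ let

$$B_S(r)=\prod_{c\in S}\frac{|\sqrt r-\sqrt c|}{\sqrt r+\sqrt c},$$

understood as the infimum of the finite subproducts. The factor belonging to $c$ is at most $1-\min(r/c,c/r)^{1/2}$. Hence

$$W(S)=\infty\quad\Longrightarrow\quad B_S(r)=0\ \text{ for all } r>0. \tag{1}$$

### 3.1 The effect of each constraint

**Proposition 1** *If $\sigma$ is $S$-null, then $|L\sigma(s,t)|\le\|\sigma\|\,B_S(t/s)$ for all $s,t>0$.*

**Proof.** Put $\rho=\sqrt{st}$ and $\Phi(z)=L\sigma(\rho/z,\rho z)$. If $\mathrm{Re}\,z>0$, both arguments have positive real part, so $\Phi$ is holomorphic there and bounded by $\|\sigma\|$. It vanishes at $\sqrt c$ for each $c\in S$. Apply (F1) at $z=\sqrt{t/s}$. □

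Fixing $s$ and varying only $t$ would give the weaker sufficient condition $\sum\min(c,1/c)=\infty$ for $\sigma=0$. The square roots come from moving the two arguments in opposite directions. The next theorem shows that little more can be gained.

**Theorem 1** *Let $s,t>0$.*

*(a) If $X,Y\ge0$ satisfy the convolution constraints for $S$, then*

$$|\mathrm{Cov}(e^{-sX},e^{-tY})|\le B_S(t/s).$$

*(b) There is an absolute constant $\kappa>0$ such that, if $S$ has $n$ elements, some nonnegative pair satisfying these constraints has*

$$\mathrm{Cov}(e^{-sX},e^{-tY})\ge\kappa\, n^{-2}B_S(t/s).$$

**Proof.** (a) Let $\sigma=P-\mu\otimes\nu$. For complex $U,V$ bounded by $1$, Cauchy–Schwarz gives $|EUV-EU\,EV|\le1$. So in the preceding proof $|\Phi|\le1$.

(b) Replacing $X,Y,S$ by $sX,tY,(s/t)S$, it suffices to treat the point $(1,1)$. Below, $s,t$ are variables in the closed right half-plane, square roots are principal, and $C$ denotes absolute constants. For $st\ne0$ put

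$$b_c=\frac{\sqrt t-\sqrt{cs}}{\sqrt t+\sqrt{cs}},\qquad F(s,t)=\frac{s^2t^2}{(1+s)^4(1+t)^4}\prod_{c\in S}b_c,$$

and put $F=0$ for $st=0$. Since $\mathrm{Re}(\sqrt t/\sqrt s)\ge0$, we have $|b_c|\le1$. Moreover

$$t\,\partial_tb_c=-s\,\partial_sb_c=(1-b_c^2)/4.$$

The product rule now gives, for $0\le j,k\le2$,

$$|\partial_s^j\partial_t^kF|\le C\,n^{j+k}\,\frac{|s|^{2-j}\,|t|^{2-k}}{|1+s|^4\,|1+t|^4}. \tag{2}$$

Define

$$\sigma(x,y)=\frac1{4\pi^2}\iint F(i\xi,i\eta)\,e^{i(\xi x+\eta y)}\,d\xi\,d\eta.$$

This function is real because $F(\bar s,\bar t)=\overline{F(s,t)}$. Closing the contour in the right half-plane shows that it vanishes outside $Q$.

Integrate by parts up to twice in each variable. By (2) there are no boundary terms on the axes or at infinity, and $|x^jy^k\sigma|\le Cn^{j+k}$ for $j,k\in\{0,2\}$. Hence

$$|\sigma(x,y)|\le C\,(1+x^2/n^2)^{-1}(1+y^2/n^2)^{-1}.$$

Fourier inversion gives $L\sigma=F$ for imaginary $s,t$. The maximum principle, applied in each variable, extends this to all $s,t$. So $\sigma$ is $S$-null and has zero margins.

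Let $\mu=\nu$ have density $\frac2{\pi n}(1+x^2/n^2)^{-1}$ on $[0,\infty)$. Then $|\sigma|\le C_1n^2\,\mu\otimes\nu$ with $C_1$ absolute. Both measures $\mu\otimes\nu\pm\sigma/(C_1n^2)$ are therefore distributions satisfying the constraints. Their covariances at $(1,1)$ are $\pm F(1,1)/(C_1n^2)$, and $|F(1,1)|=B_S(1)/256$. □

### 3.2 Prescribed margins

**Definition 3** *Let $\mu$ be a distribution on $[0,\infty)$.*

- *It is* **solid** *if it dominates a positive multiple of Lebesgue measure on some interval.*
- *It has a* **Krein tail** *if on some $[x_0,\infty)$, $x_0\ge1$, it dominates $w\,dx$, where $w$ is positive and nonincreasing and*
$$\int_{x_0}^\infty x^{-3/2}\log w(x)\,dx>-\infty. \tag{3}$$
- *It is* **regular** *if it is solid with bounded support, or if on some $[x_0,\infty)$, $x_0\ge1$, it has a positive density $w$ with $-\log w(e^u)$ convex in $u$.*

The counterexamples are built from the following proposition. It produces a null measure which is confined to a thin strip and has any prescribed decay of type (3).

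**Proposition 2** *Let $S\subset(0,1]$ be infinite with $W(S)<\infty$, and let $\delta>0$. Let $v$ be positive, nonincreasing and integrable on $[0,\infty)$, with $\int_1^\infty y^{-3/2}\log v(y)\,dy>-\infty$. Then there is a nonzero $S$-null function $\sigma$ on $Q$ with*

$$|\sigma(x,y)|\le\mathbb I_{[0,\delta]}(x)\,v(y).$$

**Proof.** In Appendix.

**Theorem 2** *Let $\mu,\nu$ be distributions on $[0,\infty)$.*

*(a) Each of the conditions 1–3 of section 1.2 implies that $S$ forces independence.*

*(b) Suppose that $\mu,\nu$ are solid and $W(S)<\infty$. If $\inf S=0$, suppose that $\nu$ has a Krein tail. If $\sup S=\infty$, suppose that $\mu$ has a Krein tail. Then some dependent pair with margins $\mu,\nu$ satisfies all the constraints for $S$. Its density with respect to $\mu\otimes\nu$ can be taken between $1/2$ and $3/2$.*

**Proof.** (a) Under condition 1, Theorem 1(a) and (1) show that the joint Laplace transform factorizes.

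Under condition 2, fix $s>0$ and put

$$h(y)=E(e^{-sX}\mid Y=y)-Ee^{-sX},$$

so that $|h|\le1$. The function

$$t\mapsto\int e^{-ty}h\,d\nu=\mathrm{Cov}(e^{-sX},e^{-tY})$$

is infinitely differentiable on $[0,\infty)$, and its zeros $cs$ accumulate at $0$. By Rolle's theorem all its derivatives vanish at $0$. So the nonnegative measure $(1+h)\nu$ has the moments of $\nu$. Determinacy gives $h=0$ almost everywhere, and the transform again factorizes. Condition 3 is symmetric.

(b) Put $S_0=S\cap(0,1]$ and $S_1=S\cap(1,\infty)$. As $W(S)<\infty$, the set $S_0$ is infinite exactly when $\inf S=0$, and $S_1$ is infinite exactly when $\sup S=\infty$.

Choose $\delta>0$, points $x_0,y_0\ge0$, and nonincreasing functions $w_1,w_2$ on $[0,\infty)$ such that

$$\mu\ge w_1(x-x_0)\,dx\ \text{ on }[x_0,\infty),\qquad \nu\ge w_2(y-y_0)\,dy\ \text{ on }[y_0,\infty).$$

If $S_0$ is infinite, take $w_2$ from the Krein tail of $\nu$. Otherwise take a positive multiple of $\mathbb I_{[0,3\delta]}$, which is possible for small $\delta$ by solidity. Choose $w_1$ in the same way according to $S_1$. Put $v_i(x)=w_i(x+2\delta)$, and let $\chi$ be a smooth probability density on $\mathbb R$ supported in $[0,\delta]$.

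There is a nonzero $S_0$-null function $\sigma_0$ with $|\sigma_0|\le\mathbb I_{[0,\delta]}(x)\,v_2(y)$. For infinite $S_0$ this is Proposition 2. For finite $S_0$ take a small multiple of

$$\prod_{c\in S_0}(\partial_y-c\,\partial_x)\,\chi(x)\chi(y),$$

whose transform is $L\chi(s)L\chi(t)\prod_{c\in S_0}(t-cs)$. Exchanging the coordinates, which replaces $c$ by $1/c$, we likewise obtain a nonzero $S_1$-null function $\sigma_1$ with $|\sigma_1|\le v_1(x)\,\mathbb I_{[0,\delta]}(y)$.

Let $\tau(x,y)=\chi'(x)\chi'(y)$ and $\sigma=\sigma_0*\sigma_1*\tau$. Then $L\sigma=L\sigma_0\,L\sigma_1\,L\tau$ is a product of nonzero analytic functions, so $\sigma\ne0$. The first two factors make $\sigma$ $S$-null, and the third gives it zero margins.

In each coordinate, two of the three convolved functions are supported in $[0,\delta]$. Monotonicity therefore gives, on $Q$,

$$|\sigma(x,y)|\le C\,v_1\big((x-2\delta)_+\big)\,v_2\big((y-2\delta)_+\big)\le C\,w_1(x)\,w_2(y).$$

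Translation preserves $S$-nullity and zero margins. Hence

$$P=\mu\otimes\nu+\frac1{2C}\,\sigma(x-x_0,y-y_0)\,dx\,dy$$

has the required properties. □

For regular margins the two parts of Theorem 2 are complementary. This follows from a form of the Krein–Lin criterion [12], whose short proof we include.

**Proposition 3** *A regular distribution is determinate if its support is bounded or its density violates (3). Otherwise it has a Krein tail.*

**Proof.** Bounded support is covered by (F2). In the other case put $\phi(u)=-\log w(e^u)$ for $u\ge u_0=\log x_0$, and let $\phi'$ be its right derivative. Since $e^{u-\phi(u)}$ is integrable, convexity gives $\phi'>1$ for large $u$. So $\phi$ is bounded below and $w$ is eventually decreasing. If (3) holds, the distribution has a Krein tail.

If (3) fails, then $\int_{u_0}^\infty\phi(u)e^{-u/2}du=\infty$. By Fubini's theorem $\int_{u_0}^\infty\phi'(u)e^{-u/2}du=\infty$, and so $\phi'$ is unbounded. For $n\ge1$ let $u_n$ be the least $u\ge u_0$ with $\phi'(u)\ge n$. Since $\phi'(u)\le1+\#\{n\ge1:u_n\le u\}$, we get

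$$\sum_ne^{-u_n/2}=\infty.$$

The function $nu-\phi(u)$ is maximal at $u_n$. Hence

$$m_n\le x_0^n+\int_{u_0}^\infty e^{(n+2)u-\phi(u)}e^{-u}du\le Ce^{(n+2)u_{n+2}}.$$

Thus $m_n^{-1/(2n)}$ is at least a positive constant times $e^{-u_{n+2}/2}$ whenever $u_{n+2}\le n$. The remaining indices contribute a finite amount to $\sum e^{-u_{n+2}/2}$. So (F2) applies. □

**Theorem 3** *Let $\mu,\nu$ be regular distributions on $[0,\infty)$. Then $S$ forces independence for $(\mu,\nu)$ if and only if at least one of the following holds:*

1. *$W(S)=\infty$;*
2. *$\inf S=0$ and $\nu$ is determinate;*
3. *$\sup S=\infty$ and $\mu$ is determinate.*

**Proof.** Sufficiency is Theorem 2(a). Regular distributions are solid, and by Proposition 3 those which are not determinate have Krein tails. So if all three conditions fail, Theorem 2(b) applies. □

A distribution with a Krein tail is not determinate. This is Krein's theorem, and it also follows by comparing the two parts of Theorem 2 for $S=\{2^{-k}:k\ge0\}$. For regular margins, therefore, conditions 2 and 3 can be read off from the integral (3).

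### 3.3 Arbitrary margins

**Theorem 4** *For a nonempty $S\subset(0,\infty)$ the following are equivalent:*

*(i) $W(S)=\infty$;*

*(ii) any two distributions on $Q$ which give the same law to $x+cy$ for all $c\in S$ are equal;*

*(iii) $S$ forces independence for all margins on $[0,\infty)$;*

*(iv) $S$ forces independence for standard lognormal margins.*

**Proof.** Under (i), Proposition 1 and (1) show that every $S$-null measure has zero Laplace transform. This gives (ii), and (ii) ⇒ (iii) ⇒ (iv) is immediate. The lognormal density is eventually decreasing and its logarithm is $O(\log^2x)$ at infinity, so it has a Krein tail. Hence (iv) ⇒ (i) by Theorem 2(b). □

## 4 Generalizations

Theorem 4 extends to product sets of slopes in any dimension.

**Corollary 1** *Let $S_2,\ldots,S_d\subset(0,\infty)$ be nonempty. The laws of $X_1+c_2X_2+\cdots+c_dX_d$, with $c_j\in S_j$, determine the distribution of every nonnegative random vector if and only if $W(S_j)=\infty$ for all $j$.*

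**Proof.** Suppose that all the series diverge. Fix the $c_l$ with $l\ne j$, and apply Theorem 4(ii) to the pair $(X_1+\sum_{l\ne1,j}c_lX_l,\;X_j)$. This allows $S_j$ to be replaced by $(0,\infty)$. After doing so for each $j$, we know the Laplace transform on $(0,\infty)^d$.

If $W(S_j)<\infty$, place a counterexample to Theorem 4(ii) in coordinates $1$ and $j$, and set the other coordinates to zero. □

For variables of either sign, even the set of all positive slopes may fail. Here the criterion needs no regularity.

**Theorem 5** *Let $\mu_1,\ldots,\mu_d$ be distributions on $\mathbb R$, $d\ge2$, and let $w_j$ be the density of the absolutely continuous part of $\mu_j$. Let $X'_j\sim\mu_j$ be independent. The following are equivalent:*

*(i) every random vector with margins $\mu_j$ which satisfies $\sum a_jX_j\sim\sum a_jX'_j$ for all $a\in(0,\infty)^d$ has independent components;*

*(ii) at most one index $j$ satisfies*

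$$\int_{\mathbb R}\frac{\log w_j(x)}{1+x^2}\,dx>-\infty. \tag{4}$$

**Proof.** For a distribution $P$ with these margins let $\sigma=P-\bigotimes_j\mu_j$ and $\hat\sigma(t)=\int e^{it\cdot x}d\sigma$. The constraints say that $\hat\sigma=0$ on $[0,\infty)^d$.

Assume (ii), and number the variables so that (4) fails for all $j<d$. Suppose inductively that $j<d$ and $\hat\sigma=0$ on $\mathbb R^{j-1}\times[0,\infty)^{d-j+1}$. Fix the coordinates $t_l$, $l\ne j$, in these ranges, and define

$$\lambda(A)=\int_{\{x_j\in A\}}\exp\Big(i\sum_{l\ne j}t_lx_l\Big)\,d\sigma.$$

Then $|\lambda|\le2\mu_j$, and $\hat\lambda$ vanishes on $[0,\infty)$. By (F3), $\lambda=h\,dx$. Since $|h|\le2w_j$ almost everywhere and (4) fails, (F3) gives $h=0$. So $t_j$ may range over all of $\mathbb R$. We arrive at $\hat\sigma=0$ on $\mathbb R^{d-1}\times[0,\infty)$, and complex conjugation gives $\hat\sigma=0$ everywhere.

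Conversely, let (4) hold for $j=1,2$. By (F3) there are $h_1,h_2$ with $|h_j|=w_j$ and $\hat h_j=0$ on $[0,\infty)$. Put $\sigma(x,y)=\mathrm{Re}\big(h_1(x)\overline{h_2(y)}\big)$. Then $|\sigma|\le\mu_1\otimes\mu_2$ and

$$2\hat\sigma(s,t)=\hat h_1(s)\,\overline{\hat h_2(-t)}+\overline{\hat h_1(-s)}\,\hat h_2(t).$$

The first term vanishes outside $\{s<0<t\}$ and the second outside $\{t<0<s\}$. Neither vanishes identically. So $\mu_1\otimes\mu_2+\sigma$ is a dependent distribution with margins $\mu_1,\mu_2$ which satisfies all positive constraints. Take the remaining variables independent of this pair and of each other. □

## 5 Examples

### 5.1 Doubling the slope

Let $S=\{1,2,4,8,\ldots\}$ and let the margins be regular. Here $W(S)<\infty$ and $\inf S=1$, so only the tail of $X$ matters. The set forces independence if $X$ is exponential, as in [5]. It fails if $X$ is lognormal, even when $Y$ is uniform. Table 1 compares it with the sets $\{k^p:k\ge1\}$.

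| Law of $X$ | finite $S$ | $\{2^k\}$ | $\{k^p\}$, $p>2$ | $\{k^p\}$, $0<p\le2$ |
|---|---|---|---|---|
| uniform, gamma, Weibull with shape $\ge1/2$ | no | yes | yes | yes |
| lognormal, Pareto, Weibull with shape $<1/2$ | no | no | no | yes |

TABLE 1: Whether $S$ forces independence, for any regular margin of $Y$.

For two-sided margins, Theorem 5 shows that the Cauchy example of section 2 is far from isolated. Any two Student distributions admit a dependent coupling which satisfies every positive constraint. No such coupling exists if either margin is normal or Laplace.

### 5.2 Dispersion coefficients

In [5] the spread of a plume at distance $x$ is modelled by $Ax^B$. Assume that $A\ge A_0$ for a known $A_0>0$, and that $B\ge0$. Up to a known constant, the logarithm of the spread is

$$\log(A/A_0)+B\log x.$$

Let $1<x_1<x_2<\cdots$ tend to infinity. By Theorem 4, the distributions of the spread at these distances determine every such law of $(A,B)$ if and only if

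$$\sum_k(\log x_k)^{-1/2}=\infty.$$

Repeatedly doubling the distance makes the probabilistic inverse unique. Repeatedly squaring it does not, in general.

### 5.3 Re-weighting with quantile constraints

In practice only quantiles are imposed. Let $\mu,\nu$ be continuous and $S$ countable. For each $Z$ among $X$, $Y$ and $X+cY$ with $c\in S$, and each rational $\alpha\in(0,1)$, let $r_{Z,\alpha}$ be the $\alpha$-quantile of $Z$ under $\mu\otimes\nu$. Consider distributions $P_n$, for instance re-weighted samples, such that

$$P_n(Z\le r_{Z,\alpha})\to\alpha\qquad\text{for every }Z\text{ and }\alpha.$$

By monotonicity, the distribution function of each $Z$ converges to its continuous distribution function under $\mu\otimes\nu$. So $(P_n)$ is tight, and every weak limit point has margins $\mu,\nu$ and satisfies the convolution constraints. If $S$ forces independence, then $P_n\to\mu\otimes\nu$ weakly, whichever algorithm produced the sequence.

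If $S$ does not force independence, some dependent distribution already meets all these quantile constraints. It is left fixed by every step of IPF and of PARFUM. Adding further quantiles for the same slopes then cannot remove the dependence.

## 6 Conclusions

For nonnegative variables each convolution constraint improves a bound on dependence, by the factor given in Theorem 1. The constraints remove all dependence, for all margins, exactly when $\sum\min(c,1/c)^{1/2}$ diverges. For regular margins a sparser set of slopes works only if it tends to $0$ or $\infty$ and the variable receiving the small coefficient is determined by its moments.

We have not classified irregular nonnegative margins which fall between the two parts of Theorem 2, nor sets containing negative slopes. We do not know whether the factor $n^{-2}$ in Theorem 1(b) can be removed.

## Appendix

**Proof of Proposition 2.** Write $S=\{c_1,c_2,\ldots\}$, so that $\sum\sqrt{c_k}<\infty$. Define $e_n\ge0$ by

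$$\prod_k(1+c_k\lambda)=\sum_{n\ge0}e_n\lambda^n.$$

We shall give a meaning to $\prod_k(1-c_k\,\partial_x\partial_y^{-1})$ applied to a product $f(x)g_0(y)$. Step 1 is the standard construction of a non-quasi-analytic bump function [9, section 1.3]. Taking the imaginary part of a function of $\sqrt y$ is the device behind the examples of Stieltjes and Krein in the moment problem. Constants $C$ may depend on $S,\delta,v$.

**Step 1. The factor in $x$.** Choose $N$ with $7\sum_{k>N}\sqrt{c_k}\le\delta/2$. Let $\chi$ be a smooth probability density on $\mathbb R$ supported in $[0,\delta/2]$. Let $f$ be the convolution of $\chi$ with the law of $\sum_{k>N}7\sqrt{c_k}\,U_k$, where the $U_k$ are independent and uniform on $[0,1]$. Then $f$ is a smooth probability density supported in $[0,\delta]$.

The elementary inequality $|\sin\theta/\theta|\le(1+\theta^2/3)^{-1/2}$, together with $49/12>4$, gives

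$$|\hat f(\xi)|\le|\hat\chi(\xi)|\prod_{k>N}(1+4c_k\xi^2)^{-1/2}.$$

As $\hat\chi$ decreases faster than any power,

$$\int|\hat f(\xi)|\prod_{k\ge1}(1+4c_k\xi^2)^{1/2}\,d\xi<\infty. \tag{5}$$

Fourier inversion also gives

$$\sup|f^{(n)}|\le\int|\xi|^n|\hat f(\xi)|\,d\xi. \tag{6}$$

**Step 2. An analytic function with prescribed decay.** For $z\ge0$ put $\omega(z)=\log\big(v(0)/v(z^2)\big)$. This function is nonnegative and nondecreasing, and the hypothesis on $v$ gives $\int_1^\infty\omega(z)z^{-2}dz<\infty$. Hence

$$\sum_{m\ge0}2^{-m}\omega(2^{m+1})<\infty.$$

Let $(d_j)$ be a sequence containing $\lceil3\omega(2^{m+1})\rceil$ copies of $2^{-m}$ for each $m\ge0$. It is summable. For $2^m\le z\le2^{m+1}$, the copies of $2^{-m}$ alone give

$$\prod_j(1+d_j^2z^2)^{-1/2}\le2^{-3\omega(z)/2}\le e^{-\omega(z)}.$$

Since $\omega$ is bounded on $[0,1]$, this product is at most $Cv(z^2)$ for all $z\ge0$.

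Let $(b_j)$ list all the $d_j$ and all the numbers $2\sqrt{c_k}$. Define

$$H(\zeta)=e^{i\zeta}\prod_j(1-ib_j\zeta)^{-1}.$$

Because $\sum b_j<\infty$, the function $H$ is holomorphic in a neighbourhood of the closed upper half-plane. It is real on the positive imaginary axis. For $\zeta=z+ir$ with $z,r\ge0$,

$$|1-ib\zeta|^2=(1+br)^2+b^2z^2\ge1+b^2|\zeta|^2\qquad(b>0).$$

Therefore

$$|H(\zeta)|\le C\,e^{-r}\,v(z^2)\prod_k(1+4c_k|\zeta|^2)^{-1/2}. \tag{7}$$

**Step 3. The factor in $y$ and its primitives.** Put $g_0(y)=\mathrm{Im}\,H(\sqrt y)$, so that $|g_0|\le Cv$. For real $z$, the function $H(z)$ is nonzero and has the strictly increasing argument $z+\sum_j\arctan(b_jz)$. So the continuous function $g_0$ is not identically zero.

For $n\ge1$ let $g_n$ be the $n$-fold primitive of $g_0$:

$$g_n(y)=\int_0^y\frac{(y-u)^{n-1}}{(n-1)!}\,g_0(u)\,du=\mathrm{Im}\int_0^{\sqrt y}\frac{(y-\zeta^2)^{n-1}}{(n-1)!}\,H(\zeta)\,2\zeta\,d\zeta.$$

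Apply Cauchy's theorem in the half-strip $0\le\mathrm{Re}\,\zeta\le\sqrt y$, $\mathrm{Im}\,\zeta\ge0$. This is justified by the factor $e^{-r}$ in (7). The integral along the imaginary axis is real, so only the ray $\zeta=\sqrt y+ir$ contributes to $g_n$.

On that ray $|y-\zeta^2|=r|\zeta+\sqrt y|\le2r|\zeta|$. Also $r^{n-1}/(n-1)!\le2^{n-1}e^{r/2}$. Hence

$$|g_n(y)|\le\int_0^\infty(4|\zeta|)^n\,e^{r/2}\,|H(\zeta)|\,dr,\qquad\zeta=\sqrt y+ir. \tag{8}$$

**Step 4. Summation.** Define

$$\sigma(x,y)=\sum_{n\ge0}(-1)^ne_n\,f^{(n)}(x)\,g_n(y).$$

The term $n=0$ is bounded by $Cv(y)$. By (6), (8) and Tonelli's theorem,

$$\sum_{n\ge1}e_n\sup|f^{(n)}|\,|g_n(y)|\le\int_{\mathbb R}\int_0^\infty|\hat f(\xi)|\prod_k\big(1+4c_k|\xi||\zeta|\big)\,e^{r/2}|H(\zeta)|\,dr\,d\xi.$$

The Cauchy–Schwarz inequality separates the two variables:

$$1+4c_k|\xi||\zeta|\le(1+4c_k\xi^2)^{1/2}\,(1+4c_k|\zeta|^2)^{1/2}.$$

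By (5) and (7), the double integral is at most $Cv(y)$. So the series for $\sigma$ converges absolutely, and the sum of the absolute values of its terms is at most $C\,\mathbb I_{[0,\delta]}(x)\,v(y)$.

We may therefore transform term by term. For $s,t>0$ we have $Lf^{(n)}(s)=s^nLf(s)$ and $Lg_n(t)=t^{-n}Lg_0(t)$. Thus

$$L\sigma(s,t)=Lf(s)\,Lg_0(t)\prod_k\Big(1-\frac{c_ks}{t}\Big).$$

This vanishes whenever $t=c_ks$, so $\sigma$ is $S$-null.

Finally, choose $t>0$ with $Lg_0(t)\ne0$, and take $0<s<t$. Then $Lf(s)>0$, and the infinite product is positive because $c_k\le1$ and $\sum c_k<\infty$. So $\sigma\ne0$. Dividing $\sigma$ by $C$ completes the proof. □
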